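# Sharp Error Bounds and Exponential Accuracy for $l^\tau$ Decoding of $\Sigma\Delta$-Quantized Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou showed that a $k$-sparse vector in $\mathbb R^N$ can be recovered by constrained $l^\tau$ minimization from $m$ Gaussian measurements quantized with $r$-th order $\Sigma\Delta$. Saab, Wang and Yılmaz later gave a stronger bound for $\tau=1$. With a fixed alphabet, both results give root-exponential accuracy. We determine the worst-case error of this decoder jointly in $m,k,N,r$ and $0\le\tau\le1$, for all sub-Gaussian ensembles. If $\mu$ bounds the quantizer state, the error is at most $\mu(Cn/m)^{r-1/2}$, where $n=k+r+(\tau+1/r)k\log(eN/k)$ and $C$ depends only on the ensemble. A lower bound of the same form holds. Consequently, standard one-bit $\Sigma\Delta$ schemes achieve accuracy $\exp(-cm/k)$ when $k\log N\lesssim m\le k^2$, which is optimal among all encoders up to the value of $c$. For $m>k^2$, the best accuracy available from this decoder with a fixed alphabet is $\exp(-\Theta(\sqrt m))$.**

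## I. Introduction

Let $\Sigma_k^N$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzero entries, and let $\Phi$ be an $m\times N$ measurement matrix. An $r$-th order $\Sigma\Delta$ quantizer replaces $y=\Phi x$ by a vector $q$ with entries in a finite alphabet $\mathcal A$, in such a way that

$$y-q=D^ru,\qquad \|u\|_\infty\le\mu. \tag{1}$$

Here $D=I-Z$, and $Z$ is the matrix with ones on the subdiagonal. For $0\le\tau\le1$ we study the decoder

$$x^{\tau,\mu}\in\operatorname*{Argmin}_{\|D^{-r}(\Phi z-q)\|_2\le\sqrt m\,\mu}\|z\|_\tau , \tag{2}$$

where $\|z\|_0$ counts nonzero entries. Our statements apply to every minimizer.

Throughout, the entries of $\Phi$ are independent and *$K$-sub-Gaussian*: they have mean 0 and variance 1, and $\mathbb Ee^{t\Phi_{ij}}\le e^{K^2t^2/2}$ for all real $t$. This covers Gaussian and Bernoulli matrices. Unless stated otherwise, constants $C,c,C_1,\dots$ are positive and depend only on $K$. In particular, *they do not depend on $r$ or $\tau$*. We write

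$$L:=k\log(eN/k),\qquad n:=k+r+\Big(\tau+\frac1r\Big)L. \tag{3}$$

The use of $\Sigma\Delta$ for compressed sensing measurements began with Güntürk et al. [10] and was extended to sub-Gaussian matrices in [13]. Those papers first estimate the support of $x$. Chou [4] introduced (2) to avoid that step. His Theorem IV.3 assumes that $\Phi$ is Gaussian, $m\gtrsim k(\log N)^{1/(1-\alpha)}$ with $0<\alpha<1$, and $1/\tau\gtrsim r\log m$. It bounds the error by $C(r)\mu(k/m)^{\alpha(r-1/2)}$.

The strongest published bound for (2) that we know is due to Saab, Wang and Yılmaz [15]. It gives $C(r)\mu(L/m)^{r-1/2}$ for $\tau=1$ and sub-Gaussian $\Phi$. In both papers $C(r)$ has size $(Cr)^r$. A fixed alphabet contributes a second such factor through $\mu$, so optimizing $r$ gives root-exponential accuracy, namely $\exp(-c\sqrt{m/L})$ in [15]. The bounds for finite frames in [12], [13] are also root-exponential.

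We show in Theorem IV.1 that if $m\ge C(L+r)$, then with high probability

$$\|x^{\tau,\mu}-x\|_2\le\mu\,(Cn/m)^{r-1/2}\qquad\text{for all }x\in\Sigma_k^N. \tag{4}$$

This removes the factor $r^r$ and all restrictions on $\tau$. The logarithm also disappears once $r$ and $1/\tau$ exceed $\log(eN/k)$. Theorem V.1 shows that each term of $n$ is necessary. For fixed $r$, (4) has the same order as [15]. The gain appears when the order grows, as it must for the best accuracy from a given number of bits.

In Section VI we deduce that the best accuracy of (2), over stable schemes with an alphabet of fixed size, is

$$\exp\Big(-\Theta\Big(\min\Big\{\frac m{k+\tau L},\sqrt m\Big\}\Big)\Big). \tag{5}$$

Already for $\tau=1$ this improves the exponent in [15] by a factor of order $\min\{\sqrt{m/L},\sqrt L\}$. For $m\le k^2$, non-convex decoding improves it by a further factor of order $\log(eN/k)$.

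Exponential accuracy was known for other encoders. These use non-monotone quantizers [2], adaptive thresholds [1], distributed noise shaping [5], [11], or a second encoding of the $\Sigma\Delta$ output [16]. Here the encoder is Güntürk's $\Sigma\Delta$ scheme [9], unmodified.

The quantity $k+\tau L$ is known from unquantized recovery. That many Gaussian measurements suffice for $l^\tau$ minimization by Chartrand and Staneva [3], and they are necessary by Foucart, Pajor, Rauhut and Ullrich [8]. Reaching this count for discrete ensembles requires anti-concentration at exponentially small scales. Our main new tool, Lemma II.3, derives such anti-concentration from the existence of stable $\Sigma\Delta$ filters.

## II. $\Sigma\Delta$ Filters and Small-Ball Estimates

For a polynomial, $\|\cdot\|_1$ denotes the sum of the moduli of its coefficients. We use the following result of Güntürk [9]; see also [6].

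**Theorem II.1.** *For each integer $p\ge1$ there is a real polynomial $G$ with $G(0)=1$ such that, with $H(z)=(1-z)^pG(z)$,*
$$\|H\|_1\le5/2,\qquad \|G\|_1\le(30p)^p .$$

These constants come from the filter with feedback taps at $1+11j^2$, $0\le j<p$. For it, $\|H\|_1\le1+\cosh(\pi/\sqrt{11})$ and $\|G\|_1=\prod_{j<p}(1+11j^2)/p!$. The matrix $H(Z)=D^pG(Z)$ is lower triangular with unit diagonal.

As in [13], [15], we project the measurements onto slowly varying sequences. The next lemma is close to the finite-rank comparison behind the singular value estimates in [10]. We keep the cost of the boundary additive in $r$.

**Lemma II.2.** *Let $d,r\ge1$, $d+r\le m$ and $\omega=\pi(d+r)/m$. There is an $m\times d$ matrix $V$ with orthonormal columns such that $\|V^TD^j\|_2\le\omega^j$ for $0\le j\le r$.*

*Proof:* Let $\mathcal T\subset\mathbb R^m$ be spanned by the sequences $\cos(2\pi ft/m)$ and $\sin(2\pi ft/m)$, for integers $0\le f\le(d+r)/2$. Then $\dim\mathcal T\ge d+r$. The cyclic difference $(\Delta w)_t=w_t-w_{t+1}$, with $w_{m+1}=w_1$, maps $\mathcal T$ to itself with norm at most $\omega$.

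Choose the columns of $V$ in the subspace of $\mathcal T$ where $w_1=\dots=w_r=0$. For such $w$, the first $r-j$ entries of $\Delta^jw$ vanish. The operators $D^T$ and $\Delta$ agree on vectors with first entry zero. Hence $(D^T)^jw=\Delta^jw$ for $j\le r$. ■

The next proof starts with the usual characteristic function argument of Littlewood–Offord theory (see [14]). It then integrates out one coordinate at a time.

**Lemma II.3.** *Let $\xi\in\mathbb R^m$ have independent $K$-sub-Gaussian entries, and let $B$ be a matrix with $m$ columns. Suppose some $m\times m$ lower triangular matrix with unit diagonal has columns $h_t$ satisfying*
$$\|h_t\|_2^2+\|Bh_t\|_2^2\le9,\qquad 1\le t\le m.$$
*Then $\mathbb E\exp(-\|B\xi\|_2^2/2)\le\det(I+B^TB)^{-c_0}$.*

*Proof:* Let $\varphi_t$ be the characteristic function of $\xi_t$, and let $f\sim\mathcal N(0,B^TB)$ be independent of $\xi$. Then

$$\mathbb Ee^{-\|B\xi\|_2^2/2}=\mathbb Ee^{i\langle f,\xi\rangle}\le\mathbb E\prod_t|\varphi_t(f_t)|. \tag{6}$$

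Let $\zeta_t$ be the difference of two independent copies of $\xi_t$, so that $\mathbb E\cos(b\zeta_t)=|\varphi_t(b)|^2$. Define the nonnegative function
$$\psi_t(b)=1-\tfrac12\mathbb Ee^{-\zeta_t^2/2}+\tfrac12\mathbb E\cos(b\zeta_t).$$
For a standard normal variable $g_0$ and $R\ge0$,

$$\mathbb E\psi_t(b+Rg_0)=1-\tfrac12\mathbb E\big[e^{-\zeta_t^2/2}-e^{-R^2\zeta_t^2/2}\cos(b\zeta_t)\big]. \tag{7}$$

When $R=1$, the right side is at least
$$1-\tfrac12\mathbb E[1-\cos(b\zeta_t)]=\tfrac12\big(1+|\varphi_t(b)|^2\big)\ge|\varphi_t(b)|.$$
So (6) is at most $\mathbb E\prod_t\psi_t(Y_t)$, where $Y=f+g$ and $g\sim\mathcal N(0,I)$ is independent of $f$.

The Gaussian vector $Y$ has covariance $I+B^TB$. Put $R_t^2=\operatorname{Var}(Y_t\mid Y_{t+1},\dots,Y_m)$. These numbers are deterministic, and $\prod_tR_t^2=\det(I+B^TB)$. Independence of $g_t$ gives $R_t\ge1$. Triangularity gives $R_t^2\le\operatorname{Var}\langle h_t,Y\rangle\le9$. By (7) and the mean value theorem,

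$$\begin{aligned}\mathbb E[\psi_t(Y_t)\mid Y_{t+1},\dots,Y_m]&\le1-\tfrac12\mathbb E\big[e^{-\zeta_t^2/2}-e^{-R_t^2\zeta_t^2/2}\big]\\&\le1-\tfrac14(R_t^2-1)\,\mathbb E\big[\zeta_t^2e^{-9\zeta_t^2/2}\big].\end{aligned}$$

We have $\mathbb E\zeta_t^2=2$ and $\mathbb E\zeta_t^4\le K'$ for some $K'=K'(K)$. Thus $\mathbb E[\zeta_t^2\mathbf 1_{\zeta_t^2\le K'}]\ge1$. With $c_0=e^{-9K'/2}/4$, the conditional expectation is at most
$$1-c_0(R_t^2-1)\le1-c_0\log R_t^2\le R_t^{-2c_0}.$$
Integrating out $Y_1,Y_2,\dots,Y_m$ in this order proves the claim. ■

Following [7], [4], let $a_s(A)$ and $b_s(A)$ be the minimum and maximum of $\|Az\|_2$ over unit vectors $z\in\Sigma_s^N$. The upper estimate we need is standard.

**Lemma II.4.** *Let $U$ be a fixed $m\times d$ matrix with orthonormal columns, $1\le s\le N$ and $t>0$. With probability at least $1-e^{-t}$,*
$$b_s(U^T\Phi)\le C\sqrt{d+s\log(eN/s)+t}.$$

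*Proof:* For unit vectors $w,z$ we have $\mathbb P(w^TU^T\Phi z>\lambda)\le e^{-\lambda^2/(2K^2)}$. The norm of each $d\times s$ submatrix is at most twice the maximum of this bilinear form over $1/4$-nets of the two spheres. Take a union bound over at most $9^{d+s}(eN/s)^s$ pairs. ■

We can now trade conditioning for dimension. Allowing condition number $C^p$ divides the entropy requirement on $d$ by $p$.

**Theorem II.5.** *There is $C_1\ge4$ with the following property. Let $p\le r$, $s\le N$ and $d$ be positive integers with*
$$d\ge C_1s,\qquad pd\ge C_1s\log(eN/s),\qquad m\ge260\,p(d+r), \tag{8}$$
*and let $V$ be as in Lemma II.2. With probability at least $1-2e^{-pd/C_1}$,*
$$C_1^{-p}\sqrt d\le a_s(V^T\Phi)\le b_s(V^T\Phi)\le C_1^p\sqrt d .$$

*Proof:* Put $B=e^pV^T$, and let $h_t$ be the columns of the matrix $D^pG(Z)$ from Theorem II.1. Then $\|h_t\|_2\le5/2$. Since $30e\pi<260$, Lemma II.2 gives
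$$\|Bh_t\|_2\le(30ep\,\omega)^p\le1 .$$
Also $\det(I+B^TB)\ge e^{2pd}$.

For a fixed unit vector $z$, the entries of $\Phi z$ are independent and $K$-sub-Gaussian. Set $\epsilon=e^{-p}\sqrt{2c_0d}$. Lemma II.3 and Markov's inequality give

$$\mathbb P(\|V^T\Phi z\|_2\le\epsilon)\le e^{c_0d-2c_0pd}\le e^{-c_0pd}. \tag{9}$$

By Lemma II.4, $b_s(V^T\Phi)\le b:=C\sqrt{pd}$ except with probability $e^{-pd}$. Take an $\epsilon/(2b)$-net of the unit sphere on each support of size $s$. As $\epsilon/(2b)\ge e^{-Cp}$, these nets contain at most $(eN/s)^se^{C'ps}$ points in total. By (8), this is at most $e^{c_0pd/2}$ when $C_1$ is large.

By (9), except with probability $e^{-c_0pd/2}$, every net point satisfies $\|V^T\Phi z\|_2>\epsilon$. Approximation within each support then gives $a_s(V^T\Phi)\ge\epsilon/2$. Enlarging $C_1$ yields the stated bounds. ■

## III. Robustness of $l^\tau$ Minimization under Poor Conditioning

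For $\tau>0$, measure the distance of $x$ from sparsity by
$$E_\tau(x)=k^{1/2-1/\tau}\min_{z\in\Sigma_k^N}\|x-z\|_\tau .$$
Set $E_0(x)=0$ on $\Sigma_k^N$ and $E_0(x)=\infty$ elsewhere. The following is the block argument of [7], [17], also used in [4], arranged so that the block size does not depend on $\tau$.

**Proposition III.1.** *Let $\gamma\ge4$, $p\ge1$ and $0\le\tau\le1/p$. Let $J\ge9\gamma^6k$ be an integer and $s=\min\{N,k+J\}$. Suppose $\gamma^{-p}\le a_s(A)\le b_s(A)\le\gamma^p$. Then $\|x'\|_\tau\le\|x\|_\tau$ implies*
$$\|x'-x\|_2\le2\gamma^p\|A(x'-x)\|_2+E_\tau(x).$$

*Proof:* Put $\eta=x'-x$. If $\tau=0$ and $x\in\Sigma_k^N$, then $\eta\in\Sigma_s^N$ and the claim is immediate.

Let $\tau>0$, and let $T$ index the $k$ largest entries of $x$ in modulus. Subadditivity of $\|\cdot\|_\tau^\tau$ gives $\|\eta_{T^c}\|_\tau^\tau\le\|\eta_T\|_\tau^\tau+2\|x_{T^c}\|_\tau^\tau$. By Hölder's inequality,
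$$\|\eta_{T^c}\|_\tau\le3^{1/\tau}k^{1/\tau-1/2}\big(\|\eta\|_2+E_\tau(x)\big).$$

Order $T^c$ by decreasing $|\eta_i|$ and cut it into blocks $T_1,T_2,\dots$ of size $J$, the last possibly shorter. For $i\ge2$ we have $\|\eta_{T_i}\|_2\le J^{1/2-1/\tau}\|\eta_{T_{i-1}}\|_\tau$. Also $\sum_i\|\eta_{T_i}\|_\tau\le\|\eta_{T^c}\|_\tau$. Since $1/\tau-1/2\ge1/(2\tau)$,
$$S:=\sum_{i\ge2}\|\eta_{T_i}\|_2\le(9k/J)^{1/(2\tau)}\big(\|\eta\|_2+E_\tau(x)\big)\le\gamma^{-3p}\big(\|\eta\|_2+E_\tau(x)\big).$$

The hypothesis on $A$ gives $\|\eta_{T\cup T_1}\|_2\le\gamma^p(\|A\eta\|_2+\gamma^pS)$. Therefore
$$\|\eta\|_2\le\gamma^p\|A\eta\|_2+2\gamma^{2p}S\le\gamma^p\|A\eta\|_2+\tfrac12\big(\|\eta\|_2+E_\tau(x)\big),$$
which rearranges to the claim. ■

## IV. The Error of $l^\tau$ Decoding with $\Sigma\Delta$

Our main result follows by choosing $p$ as large as both the quantizer and the decoder allow.

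**Theorem IV.1.** *Let $1\le k\le N$, $r\ge1$, $0\le\tau\le1$ and $m\ge C_2(L+r)$, with $L,n$ as in (3). With probability at least $1-2e^{-L}$, for all $x\in\mathbb R^N$ and all $q,\mu$ satisfying (1) with $y=\Phi x$,*
$$\|x^{\tau,\mu}-x\|_2\le\mu\Big(\frac{C_3n}m\Big)^{r-1/2}+E_\tau(x).$$

*Proof:* Let $p=\max\{1,\lfloor L/n\rfloor\}$. From $n\ge L/r$, $n\ge\tau L$ and $n\le3L+r$ we obtain
$$p\le r,\qquad p\tau\le1,\qquad L/2\le pn\le3(L+r).$$
Set
$$\kappa=1+\lceil9C_1^6\rceil,\quad J=(\kappa-1)k,\quad s=\min\{N,\kappa k\},\quad d=\lceil2C_1\kappa n\rceil .$$
Then $d\ge C_1s$ and $pd\ge C_1\kappa L\ge C_1s\log(eN/s)$. Since $d+r\le Cn$, the last condition in (8) holds when $C_2$ is large. By Theorem II.5, with probability at least $1-2e^{-L}$, Proposition III.1 applies to $A=d^{-1/2}V^T\Phi$ with $\gamma=C_1$.

Both $x$ and $x^{\tau,\mu}$ are feasible in (2). Hence $\|x^{\tau,\mu}\|_\tau\le\|x\|_\tau$, and their difference $\eta$ satisfies
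$$\|A\eta\|_2\le d^{-1/2}\|V^TD^r\|_2\,\|D^{-r}\Phi\eta\|_2\le2\mu\sqrt{m/n}\,(Cn/m)^r .$$
As $p\le r$, the error is at most $4\mu(CC_1)^r(n/m)^{r-1/2}+E_\tau(x)$. Since $r\le2(r-1/2)$, the factor $4(CC_1)^r$ is at most $C_3^{r-1/2}$ for a suitable $C_3$. ■

**Remark IV.2.** The proof remains valid if $L$ is replaced throughout by any larger number. The choice $L=m^{1-\alpha}k^\alpha$ gives error and probability bounds of the form in [4, Theorem IV.3], now for every $\tau$.

**Remark IV.3.** If noise of Euclidean norm at most $\varepsilon$ is added before quantization, one can follow [15] and replace $\Phi z$ in (2) by $\Phi z+\nu$ with $\|\nu\|_2\le\varepsilon$. The bound on $\|A\eta\|_2$ increases by $2\varepsilon/\sqrt d$, so the error bound increases by at most $4C_1^p\varepsilon/\sqrt n$. For $\tau=1$ we have $p=1$, and this is the noise term of [15].

## V. A Matching Lower Bound

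The next theorem applies to every quantization rule, provided the constraint in (2) has a factor of two to spare. The third case of the proof adapts the volume argument of [8].

**Theorem V.1.** *Let $2\le k\le N$, $r\ge1$, $0\le\tau\le1$ and $m\ge\max\{L,r\}$. With probability at least $1-e^{-L}$, there is a unit vector $x_0\in\Sigma_k^N$ with the following property. If*
$$x=\rho x_0,\qquad 0<\rho\le\mu\,(c_1n/m)^{r-1/2},$$
*and $q$ is any vector with $\|D^{-r}(\Phi x-q)\|_\infty\le\mu/2$, then $\|x^{\tau,\mu}-x\|_2\ge\rho/3$.*

*Proof:* Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $D^{-r}$, with right singular vectors $w_j$. The singular values of $D^{-1}$ are
$$\Big(2\sin\frac{(2j-1)\pi}{4m+2}\Big)^{-1}\le\frac{3m}{2j}.$$
Horn's inequality $\prod_{i\le j}\sigma_i\le\prod_{i\le j}\sigma_i(D^{-1})^r$ gives $\sigma_j\le(3em/2j)^r$. Summing the first column of the Toeplitz matrix $D^{-r}$ gives $\sigma_1\le\binom{m+r-1}r\le(2em/r)^r$. Thus

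$$\sigma_j\le\big(6m/\max\{j,r\}\big)^r. \tag{10}$$

Let $W_j=[w_1\cdots w_j]$ and $\mathcal C=\{h:\|h\|_2\le1,\ \|h\|_1\le\sqrt k\}$. Sorting entries into blocks of size $k$ writes each $h\in\mathcal C$ as a sum of $k$-sparse vectors whose norms total at most 2. Apply Lemma II.4 to each $W_j$ with $t=L+j$. With probability at least $1-e^{-L}$,

$$\|W_j^T\Phi h\|_2\le C'\sqrt{j+L}\qquad(h\in\mathcal C,\ 1\le j\le m). \tag{11}$$

We work on this event. For an integer $0\le d\le m$, put
$$d'=\max\{d,r\},\qquad\beta=C'\sqrt{d'+L}\,(6m/d')^r,\qquad Fh=\big(\sigma_j\langle w_j,\Phi h\rangle\big)_{j\le d}.$$
Split the indices $j>d$ at $2d',4d',8d',\dots$. By (10) and (11), for $h\in\mathcal C$,

$$\sum_{j>d}\sigma_j^2\langle w_j,\Phi h\rangle^2\le\beta^2\sum_{i\ge0}4^{-ri}2^{i+1}\le4\beta^2. \tag{12}$$

We will choose $d$ with $n/400\le d'\le n$, and find $v,z\in\mathcal C$ such that:

- (a) $v\in\Sigma_k^N$, $\|v\|_2\ge1/\sqrt3$ and $\|F(v-z)\|_2\le2\beta$.
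- (b) Either $z=0$, or else $\tau>0$, the nonzero entries of $v$ have equal modulus, and $\|z\|_\tau^\tau\le\|v\|_\tau^\tau/4$.

*Case 1: $n\le200\max\{k,r\}$.* Take $d=k-1$ and $z=0$. Let $v$ be a unit vector in $\ker F$ supported on the first $k$ coordinates.

In the remaining cases $n>200\max\{k,r\}$. Then $(\tau+1/r)L\ge n/2$, so $L\ge n/4\ge50k$. Take $d=\lfloor n/200\rfloor$, which satisfies $r\le d\le m$.

Let $k'=\lfloor k/2\rfloor\ge k/3$. By [8, Lemma 2.3], there are at least $(N/4k')^{k'/2}$ subsets of $\{1,\dots,N\}$ of size $k'$ whose pairwise intersections have size less than $k'/2$. Their number is at least $(N/2k)^{k/6}\ge e^{L/12}$. For each such set $T$ let $v_T=\mathbf 1_T/\sqrt k\in\mathcal C$. The difference of two distinct $v_T$ has between $k/3$ and $k$ nonzero entries, all of modulus $1/\sqrt k$.

*Case 2: $\tau\le1/r$.* Here $d\le L/(50r)$. By (10) and (11), the points $Fv_T$ lie in the ellipsoid $\mathcal E$ with semi-axes $\beta(d/j)^r$, $1\le j\le d$. If their mutual distances all exceeded $2\beta$, the balls of radius $\beta$ around them would be disjoint subsets of $2\mathcal E$. Their number would then be at most
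$$2^d(d^d/d!)^r\le e^{2rd}\le e^{L/25},$$
a contradiction. So some difference $v=v_T-v_{T'}$ satisfies (a) with $z=0$.

*Case 3: $\tau>1/r$.* Here $d\le\tau L/50$. The function
$$Q(z)=\max\{\|z\|_2,\ k^{1/2-1/\tau}\|z\|_\tau\}^\tau$$
is subadditive, and $Q(v_T)\le1$. Hölder's inequality shows that $Q(z)\le1$ implies $z\in\mathcal C$.

Let $\mathcal B=\{Fz:Q(z)\le1\}$. The sets $Fv_T+24^{-1/\tau}\mathcal B$ lie in $(25/24)^{1/\tau}\mathcal B$. Comparing volumes in the range of $F$, at most $25^{d/\tau}<e^{L/12}$ of them can be pairwise disjoint. Hence two intersect. This gives $v=v_T-v_{T'}$ and $z$ with $Fv=Fz$ and $Q(z)\le1/12$. Then $\|z\|_\tau^\tau\le k^{1-\tau/2}/12\le\|v\|_\tau^\tau/4$, so (a) and (b) hold.

In all cases put $x_0=v/\|v\|_2$ and $z_0=z/\|v\|_2$. By (a), (12) and $L\le rn$,
$$\|D^{-r}\Phi(x_0-z_0)\|_2\le C\sqrt{rn}\,\Big(\frac{2400\,m}n\Big)^r\le\frac{\sqrt m}2\Big(\frac m{c_1n}\Big)^{r-1/2}$$
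for a sufficiently small $c_1\le1/4$. Therefore $\rho z_0$ is feasible in (2).

If $z=0$, then $x^{\tau,\mu}=0$ and the error is $\rho$. Otherwise $x$ has $l$ nonzero entries, each of modulus $a=\rho/\sqrt l$, and $\|x^{\tau,\mu}\|_\tau^\tau\le la^\tau/4$. At most $2^\tau l/4\le l/2$ entries of $x^{\tau,\mu}$ then have modulus $a/2$ or more. So the error is at least $\sqrt{l/2}\cdot a/2\ge\rho/3$. ■

## VI. Exponential Accuracy

We recall the one-bit scheme of [9]. Take $G$ and $H=\sum_jH_jz^j$ from Theorem II.1 with $p=r$. Given $\|y\|_\infty\le M$, set $v_t=0$ for $t\le0$ and
$$w_t=y_t-\sum_{j\ge1}H_jv_{t-j},\qquad q_t=2M\operatorname{sign}(w_t),\qquad v_t=w_t-q_t,$$
with $\operatorname{sign}(0)=1$. By induction, $|w_t|\le4M$ and $|v_t|\le2M$. Since $y-q=D^rG(Z)v$, (1) holds with $\mu=2M(30r)^r$. Define
$$\Lambda=\min\Big\{\frac m{k+\tau L},\ \sqrt m\Big\}.$$

**Theorem VI.1.** *Let $0\le\tau\le1$ and $m\ge C_4L$. Use this scheme with $r=\lfloor c_2\Lambda\rfloor$. With probability at least $1-2e^{-L}$, every $x$ with $\|\Phi x\|_\infty\le M$ satisfies*
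$$\|x^{\tau,\mu}-x\|_2\le CMe^{-c_2\Lambda}+E_\tau(x).$$

*Proof:* We have
$$rn=r(k+\tau L)+r^2+L\le(c_2+c_2^2+1/C_4)\,m .$$
Choose $c_2$ small and then $C_4$ large, so that $r\ge1$, $m\ge C_2(L+r)$ and $30C_3rn/m\le e^{-2}$. The first term in Theorem IV.1 is then
$$2M\sqrt{30r}\,(30C_3rn/m)^{r-1/2}\le2M\sqrt{30r}\,e^{1-2r}\le CMe^{-c_2\Lambda}.\qquad■$$

The corresponding argument in [4] assumes a bound on the measurements. We can dispense with that assumption.

**Corollary VI.2.** *Let $0\le\tau\le1/\log(eN/k)$ and $C_5k\log(eN)\le m\le k^2$. Use the scheme of Theorem VI.1 with $M=C\sqrt{L+\log m}$. With probability at least $1-3e^{-L}$, every $x\in\Sigma_k^N$ with $\|x\|_2\le1$ is recovered from its $m$ bits with*
$$\|x^{\tau,\mu}-x\|_2\le e^{-c_2m/(4k)}.$$

*Proof:* Apply Lemma II.4 to each row of $\Phi$ with $t=L+\log m$. Except with probability $e^{-L}$, this gives $\|\Phi x\|_\infty\le M$ for all such $x$. The hypotheses give $\Lambda\ge m/(2k)$ and $M\le C''k$. For large $C_5$, the prefactor in Theorem VI.1 is therefore at most $e^{c_2m/(4k)}$. ■

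By volume, any encoding of the unit ball of $\mathbb R^k$ with $m$ bits has worst-case error at least $2^{-m/k}$. So only the constant in this exponent can be improved. We finish by showing that no stable scheme with an alphabet of fixed size lets (2) improve on the order of $\Lambda$.

**Theorem VI.3.** *Assume the hypotheses and the event of Theorem V.1. Let $M\ge1$ bound $\|\Phi x\|_\infty$ on $\{x\in\Sigma_k^N:\|x\|_2\le1\}$. Consider any $r$-th order scheme with alphabet $\mathcal A$ that keeps $\|u\|_\infty\le\mu/2$ for inputs of every length bounded by $M$. Then some $x$ in this set satisfies*
$$\|x^{\tau,\mu}-x\|_2\ge\tfrac13e^{-C_6\Lambda},$$
*where $C_6$ depends only on $K$ and $|\mathcal A|$.*

*Proof:* We first bound $\mu$ from below by a standard covering argument. Apply Lemma II.2 with length $2r^2$ and $d=r$, so that $\omega=\pi/r$. For $b$ in the unit ball of $\mathbb R^r$, the input $y=Vb$ is bounded by $M$. Its quantization satisfies
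$$\|b-V^Tq\|_2=\|V^TD^ru\|_2\le(\pi/r)^r\,r\mu\le(2\pi/r)^r\mu .$$
There are at most $|\mathcal A|^{2r^2}$ outputs. Comparing volumes gives $\mu\ge(r/(2\pi|\mathcal A|^2))^r$.

Return to length $m$, and put $t=r/\Lambda$. Since $rn\ge r(k+\tau L)+r^2$, we have $rn/m\ge\min\{t,t^2\}$. Also $c_1n\le m$. With $c'=c_1/(2\pi|\mathcal A|^2)$,
$$\mu\,(c_1n/m)^{r-1/2}\ge(c'rn/m)^r\ge\exp\big(\Lambda\,t\log(c'\min\{t,t^2\})\big).$$
The function $t\log(c'\min\{t,t^2\})$ is bounded below on $(0,\infty)$, say by $-C_6<0$. Apply Theorem V.1 with $\rho=e^{-C_6\Lambda}$. ■

Doubling $\mu$ in Theorem VI.1 only doubles its first error term. Theorems VI.1 and VI.3 thus concern the same setting, and together they give (5), up to the prefactor $CM$.

## VII. Algorithms

For $\tau=1$, problem (2) is a second-order cone program. So convex optimization attains accuracy $CM\exp(-c\min\{m/L,\sqrt m\})$.

For $\tau<1$ we do not claim an efficient algorithm. However, the proof of Theorem IV.1 applies to any feasible $z$ with $\|z\|_\tau\le\|x\|_\tau$. It also gives the $\tau=0$ bound for any feasible $k$-sparse $z$ when $x\in\Sigma_k^N$, since then $z-x$ is $2k$-sparse. The output of a heuristic can therefore be certified by checking its sparsity and the constraint. Our lower bounds concern the program (2), and make no assertion about decoders that use further information about the quantization rule.
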